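# The Price of Comparing Only with the Boundary Arms in Top-k Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal allocation for top-$k$ arm identification must control $k(K-k)$ comparisons, and which of them bind depends on the instance. Wang, Yang and You gave a simple solution in which each arm is compared only with the nearest arm across the boundary. They proved it optimal under a condition that can fail. We ask how much is lost by using it regardless.

For Gaussian rewards we determine the worst case exactly. The solution, found from one scalar equation, always retains a fraction $2(\sqrt2-1)\approx0.828$ of the optimal rate, and this constant is sharp. With equal variances we find the exact worst case for every even $K$; it is about $0.98$ for $K=20$. For every one-parameter exponential family the fraction is at least $0.62$, and no bound above $2/3$ holds for all families. The best previous guarantee we know for an allocation determined by one scalar is $1/2$. Finally, with $p$ reference arms in place of two, the worst-case Gaussian loss has exact order $p^{-2}$.

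## 1 Introduction

In top-$k$ arm identification, an experimenter samples $K$ alternatives sequentially in order to find the $k$ with the largest means. The difficulty of an instance is measured by a max-min problem over the proportions of samples given to the arms [5, 6, 10, 12]. For $k=1$ this problem is easy to solve. Every comparison with the best arm binds, and the problem reduces to one scalar equation [5].

For $k>1$ the binding comparisons are not known in advance. The balance conditions of [4, 14] are necessary but not sufficient [12, 13], and the optimal algorithms of [11, 12] work with the full max-min problem. Wang, Yang and You [12, Theorem 3.4] isolated a simple case: every top arm binds against the best bottom arm, and every bottom arm binds against the worst top arm. They proved that this pattern is optimal under an extra condition and showed that the condition can fail. In Appendix D.2 they report that the solution stayed close to optimal in their experiments even then. To our knowledge, nobody has asked how far from optimal it can be. We answer that question.

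Other simplifications compare all arms with one threshold [2, 9] or with one of the two boundary arms [15]. The closest result to ours is due to Goldberger and Rudi [7]. They show that the best threshold gives at least half of the optimal rate, and they design a sampling rule with this guarantee. This is a top-$k$ counterpart of Russo's factor of two for top-two sampling with a fair coin [10]. Their model allows a different reward family for each arm. We assume a common family, or Gaussian arms with arbitrary variances, and improve on $1/2$ while still optimizing over a single scalar.

**Main contributions.**

1. For Gaussian rewards we give the exact worst-case loss as a function of one parameter, which depends only on $k$ and $K$ when the variances are equal. The efficiency always exceeds $2(\sqrt2-1)$.
2. For every exponential family we prove efficiency at least $0.62$, for the complexity measures of the fixed-confidence, posterior and static fixed-budget settings. We construct families in which the efficiency is at most $2/3+o(1)$.
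3. We show that $p$ reference arms reduce the loss to $O(1/p)$ in general and to $\Theta(p^{-2})$ in the Gaussian worst case, uniformly in $k$ and $K$.
4. We give a tracking algorithm that inherits the guarantees in items 1 and 2 for a common reward family.

## 2 Complexity Measures and Efficiency

The rewards belong to a non-singular one-parameter natural exponential family with an open interval of means. We write $\eta(\theta)$ for the natural parameter, $V(\theta)$ for the variance, and $d(\cdot,\cdot)$ for the Kullback–Leibler divergence. The means satisfy
$$\theta_1\ge\dots\ge\theta_k>\theta_{k+1}\ge\dots\ge\theta_K .$$
The top arms are $\mathcal I=\{1,\dots,k\}$ and the bottom arms are $\mathcal J=\{k+1,\dots,K\}$. We call $k$ and $k+1$ the *boundary arms*.

**The three settings.** For the fixed-confidence setting and the posterior convergence rate, put $D_a(x)=d(\theta_a,x)$. For static allocations with a fixed budget, put $D_a(x)=d(x,\theta_a)$. All results in Section 3 hold for both choices. For Gaussian rewards the two choices coincide, and we allow known unequal variances, so that $D_a(x)=(\theta_a-x)^2/(2\sigma_a^2)$.

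**The optimal allocation problem.** For a vector $w$ of nonnegative weights, let
$$C_{i,j}(w)=\min_{\theta_j\le x\le\theta_i}\{w_iD_i(x)+w_jD_j(x)\},\qquad \Gamma(w)=\min_{i\in\mathcal I,\,j\in\mathcal J}C_{i,j}(w).$$
For positive weights the minimizer $x_{i,j}$ is unique, and we call it the *contact point*. The optimal rate $\Gamma^*$ of [12] is the maximum of $\Gamma$ over the probability simplex. By homogeneity,
$$T^*:=1/\Gamma^*=\min\Big\{\sum_a w_a:\ \Gamma(w)\ge1\Big\}.\tag{1}$$

**Efficiency.** The efficiency of $w$ is $\operatorname{eff}(w)=\Gamma(w)/(\Gamma^*\sum_a w_a)$. It is the fraction of the optimal rate obtained by sampling in proportion to $w$.

## 3 The Boundary Allocation

### 3.1 Reduction to one variable

We call a positive vector $w$ *boundary-balanced* if
$$C_{i,k+1}(w)=C_{k,j}(w)=1\qquad\text{for all } i\in\mathcal I,\ j\in\mathcal J.\tag{2}$$
The solution in [12, Theorem 3.4] is described, up to normalization, by (2) and
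$$\frac{D_k(x_{k,k+1})}{D_{k+1}(x_{k,k+1})}\sum_{i\in\mathcal I}\frac{D_{k+1}(x_{i,k+1})}{D_i(x_{i,k+1})}=\sum_{j\in\mathcal J}\frac{D_k(x_{k,j})}{D_j(x_{k,j})}.\tag{3}$$
The extra condition imposed there is $\sum_{j>k+1}D_k(x_{k,j})/D_j(x_{k,j})<1$. We never assume it. All proofs are in Appendix A.

**Proposition 3.1.** *For each $z>1/D_{k+1}(\theta_k)$ there is exactly one boundary-balanced vector $w(z)$ with $w_{k+1}=z$, and there are no others. Each satisfies $\Gamma(w(z))=1$. The total $\sum_aw_a(z)$ attains its minimum, and its critical points are the solutions of (3).*

Thus the comparisons left out of (2) are satisfied automatically. We call a minimizer $w^{\rm b}$ a *boundary allocation* and write $T^{\rm b}$ for its total. Its efficiency is $T^*/T^{\rm b}$.

For Gaussian rewards, let $\Delta_i=\theta_i-\theta_{k+1}$ for $i\in\mathcal I$, $\Delta_j=\theta_k-\theta_j$ for $j\in\mathcal J$, and $\Delta=\theta_k-\theta_{k+1}$. Solving (2) gives
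$$T^{\rm b}=\min_{0<v<1}\Big\{\sum_{i\in\mathcal I}\frac{2\sigma_i^2}{\Delta_i^2-v\Delta^2}+\sum_{j\in\mathcal J}\frac{2\sigma_j^2}{\Delta_j^2-(1-v)\Delta^2}\Big\},\tag{4}$$
where the summands are the weights. The objective is strictly convex, so (2) and (3) have a unique solution, which bisection finds. For other families we do not claim uniqueness, and $w^{\rm b}$ means a global minimizer.

### 3.2 The exact price for Gaussian rewards

For $m\ge0$, define
$$\rho(m)=\max_{0\le s<1/\sqrt2}\ \frac{1+\dfrac{m}{1+4s+2s^2}}{\dfrac1{1-2s^2}+\dfrac m{(1+2s)^2}}.\tag{5}$$

**Theorem 3.2.** *For a Gaussian bandit, let*
$$m=\frac{1}{\sigma_k\sigma_{k+1}}\Big(\sum_{i<k}\sigma_i^2\Big)^{1/2}\Big(\sum_{j>k+1}\sigma_j^2\Big)^{1/2}.$$
*Then $T^*\le T^{\rm b}\le\rho(m)\,T^*$. If $K=2k$ and $\sigma_a=\sigma_{K+1-a}$ for all $a$, some choice of means attains the upper bound.*

*The function $\rho$ is nondecreasing, equals $1$ exactly on $[0,1]$, and approaches $(1+\sqrt2)/2$ from below as $m\to\infty$.*

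The bound is therefore attained for every $m>0$, already with four arms. With equal variances, $m=\sqrt{(k-1)(K-k-1)}\le K/2-1$, which gives the following corollary.

**Corollary 3.3.** *The infimum of $\operatorname{eff}(w^{\rm b})$ over Gaussian bandits is $2(\sqrt2-1)$, with or without equal variances. With equal variances and even $K$, the minimum over all $k$ and all means is exactly $1/\rho(K/2-1)$.*

**Remark 1.** The familiar quantity $\sum_a2\sigma_a^2/\Delta_a^2$ determines $T^*$ within a factor of $2$. Formula (4) uses the same gaps and determines $T^*$ within a factor of $1.208$.

**Example 1.** The threshold allocation uses the weights $1/d(\theta_a,q)$, where $q\in(\theta_{k+1},\theta_k)$ minimizes their sum [7]. Take unit variances, $k=2$ and $\theta=(L,\frac12,-\frac12,-L)$, so that $q=0$. As $L\to\infty$, the weights have total tending to $16$ and $\Gamma\to1$, while $T^*\to8$. The guarantee $1/2$ therefore cannot be improved for that allocation, even with four Gaussian arms. Here $m=1$, so the boundary allocation is optimal.

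### 3.3 General exponential families

**Theorem 3.4.** *For every exponential family and every instance,*
$$\operatorname{eff}(w^{\rm b})\ge\frac1{1+\sqrt{3/8}}>0.62 .$$
*For every $\epsilon>0$ there are a family supported on four points and an instance with $\operatorname{eff}(w^{\rm b})\le2/3+\epsilon$.*

The proof compares the optimum with a random boundary-balanced vector. We have not determined the exact constant between these two bounds.

### 3.4 More reference arms

Let $P$ be a set of arms that meets both $\mathcal I$ and $\mathcal J$. We call a positive vector $w$ *$P$-balanced* if
$$\min_{j\in P\cap\mathcal J}C_{i,j}(w)=1\ \text{ for all } i\in\mathcal I,\qquad \min_{i\in P\cap\mathcal I}C_{i,j}(w)=1\ \text{ for all } j\in\mathcal J.$$
Such a vector is determined by its entries on $P$. The choice $P=\{k,k+1\}$ gives (2).

**Theorem 3.5.**

*(i) For every instance and every integer $q\ge2$, there is a $P$-balanced $w$ with $|P|\le4q$ and $\operatorname{eff}(w)\ge1-1/q$. For Gaussian rewards one can achieve*
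$$\operatorname{eff}(w)\ge\Big(1+\tfrac12\tan^2\tfrac{\pi}{2q}\Big)^{-1}.$$

*(ii) There is an absolute constant $c_0>0$ with the following property. For every $p\ge2$ there is a Gaussian instance with equal variances on which every $P$-balanced $w$ with $|P|\le p$ has $\operatorname{eff}(w)\le(1+c_0p^{-2})^{-1}$.*

**Remark 2.** The order $p^{-2}$ is familiar from polygonal approximation of convex curves [1]. Here the error is relative, and its constant does not depend on the means, the variances or the number of arms. Part (i) is structural: the proof reads $P$ off an optimal solution.

## 4 A Boundary Track-and-Stop Algorithm

We now assume a common reward family and take $D_a(x)=d(\theta_a,x)$. Let $N_t$ and $\hat\theta_t$ be the vectors of sample counts and sample means after $t$ rounds. A subscript on $\Gamma$ indicates the means at which it is computed. We combine the boundary allocation with the C-Tracking rule of [5].

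**Algorithm 1** Boundary Track-and-Stop, after round $t$

1. Let $\psi_t$ be a boundary allocation for $\hat\theta_t$, normalized to sum to one. Use the uniform vector if $\hat\theta_t$ is not a valid instance.
2. Let $\psi'_t$ be an $\ell^\infty$ projection of $\psi_t$ onto the probability vectors with entries at least $(K^2+t)^{-1/2}/2$.
3. Sample an arm maximizing $\sum_{s\le t}\psi'_{s,a}-N_{t,a}$.

The algorithm stops when $Z_t=\Gamma_{\hat\theta_t}(N_t)$ exceeds $\log(Ct^\alpha/\delta)$, and it recommends the empirical top $k$. For $\alpha>1$ and a suitable $C=C(\alpha,K)$, this stopping rule errs with probability at most $\delta$ under any sampling rule [12, Lemma 4.1]. Only the stopping statistic involves all pairs.

**Theorem 4.1.** *Let $\gamma=0.62$ in general, and let $\gamma=1/\rho\big(\sqrt{(k-1)(K-k-1)}\big)$ for Gaussian rewards with a common variance. The stopping time satisfies*
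$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac1{\gamma\Gamma^*}.$$
*For Gaussian rewards and flat priors, if sampling continues without stopping, the posterior probability of an incorrect selection almost surely decays with exponent at least $\gamma\Gamma^*$.*

## 5 Numerical Illustration

Evaluating the maximum in (5) numerically gives the following worst-case efficiencies for Gaussian arms with equal variances. Each value is a minimum over all $k$ and all means.

| $K$ | 4 | 6 | 10 | 20 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $1/\rho(K/2-1)$ | 1 | 0.999 | 0.994 | 0.981 | 0.933 | 0.873 | 0.828 |

The Gaussian experiments in [12] have at most $20$ arms. No choice of means could have shown a loss above about $2\%$ for the boundary allocation, which explains the observation made there. For comparison, [7] reports efficiency $0.57$ for the threshold allocation on an instance with $20$ Gaussian arms.

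## 6 Conclusion

The binding comparisons of the top-$k$ problem can form complicated patterns, but ignoring those patterns has a bounded price. For Gaussian rewards we found that price exactly. Two questions remain open. The first is the exact constant for general families, which lies between $0.62$ and $2/3$. The second concerns the BTS heuristic of [12]. Our results describe the allocation it aims for, and they do not show that its iterates reach that allocation.

## References

[1] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[2] C.-H. Chen, D. He, M. Fu, and L. H. Lee. Efficient simulation budget allocation for selecting an optimal subset. *INFORMS Journal on Computing*, 20(4):579–595, 2008.

[3] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

[4] S. Gao and W. Chen. A note on the subset selection for simulation optimization. In *Winter Simulation Conference*, pages 3768–3776, 2015.

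[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, pages 998–1027, 2016.

[6] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*, 2004.

[7] M. Goldberger and N. Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.

[8] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[9] E. Kaufmann and S. Kalyanakrishnan. Information complexity in bandit subset selection. In *COLT*, pages 228–251, 2013.

[10] D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6):1625–1647, 2020.

[11] P.-A. Wang, R.-C. Tzeng, and A. Proutiere. Fast pure exploration via Frank-Wolfe. In *NeurIPS*, 2021.

[12] Z. Wang, S. Yang, and W. You. Optimality conditions and algorithms for top-$k$ arm identification. arXiv:2205.12086v1, 2022.

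[13] W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. In *COLT*, 2023.

[14] G. Zhang, Y. Peng, J. Zhang, and E. Zhou. Asymptotically optimal sampling policy for selecting top-$m$ alternatives. arXiv:2111.15172, 2021.

[15] S. Zhang, L. H. Lee, E. P. Chew, J. Xu, and C.-H. Chen. A simulation budget allocation procedure for enhancing the efficiency of optimal subset selection. *IEEE Transactions on Automatic Control*, 61(1):62–75, 2016.

## A Proofs

Throughout, $w^*$ is a minimizer in (1).

### A.1 Facts about the divergences

Let $\nu(\theta)=\theta$ when $D_a(x)=d(\theta_a,x)$, and let $\nu(\theta)=\eta(\theta)$ when $D_a(x)=d(x,\theta_a)$. Write $\nu_a=\nu(\theta_a)$. If $A$ is the log-partition function and $A^*$ its convex conjugate, then $d(\theta,x)=A^*(\theta)-\theta\eta(x)+A(\eta(x))$. In both cases, therefore,
$$D_a(x)=\Phi(\nu_a)-\nu_a\,\xi(x)+\Xi(x),\tag{6}$$
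where $\Phi$ is convex and $\Phi,\xi,\Xi$ do not depend on $a$.

The contact point lies in $(\theta_j,\theta_i)$ and satisfies
$$\nu(x_{i,j})=\frac{w_i\nu_i+w_j\nu_j}{w_i+w_j},\qquad \frac{\partial C_{i,j}}{\partial w_a}=D_a(x_{i,j})\quad(a=i,j).\tag{7}$$
As $w_i$ increases from $0$ to $\infty$, $C_{i,j}$ increases strictly from $0$ to $w_jD_j(\theta_i)$. The same holds with $i$ and $j$ exchanged. Unequal Gaussian variances only rescale the weights.

For a positive vector $w$, define
$$f_i(x)=w_iD_i(x)\mathbf 1\{x<\theta_i\}\quad(i\in\mathcal I),\qquad f_j(x)=w_jD_j(x)\mathbf 1\{x>\theta_j\}\quad(j\in\mathcal J).$$
Then $f_i$ is nonincreasing and $f_j$ is nondecreasing. Their sum has minimum $C_{i,j}(w)$, attained only at $x_{i,j}$. The next lemma is a single-crossing property of the standard kind [8].

**Lemma A.1.** *If $a$ and $b$ are on the same side and $\theta_a>\theta_b$, then $f_a/f_b$ has a positive derivative wherever both functions are positive. If $\theta_a=\theta_b$, the ratio is constant.*

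*Proof.* Consider top arms; bottom arms are symmetric. Up to a positive constant, $-D_a'(y)$ equals $(\theta_a-y)/V(y)$ or $\eta(\theta_a)-\eta(y)$. Hence $D_b'/D_a'$ is strictly decreasing on $y<\theta_b$. For $x<\theta_b$,
$$D_b(x)=\int_x^{\theta_b}|D_b'|<\frac{|D_b'(x)|}{|D_a'(x)|}\int_x^{\theta_b}|D_a'|\le\frac{|D_b'(x)|}{|D_a'(x)|}D_a(x).$$
This says that $\log(D_a/D_b)$ has a positive derivative at $x$. ∎

**Lemma A.2.** *Suppose $C_{i_0,j_0}(w)=1$, with contact point $c$. Let $a$ be a top arm with $C_{a,j_0}(w)\ge1$ or a bottom arm with $C_{i_0,a}(w)\ge1$. Let $a_0\in\{i_0,j_0\}$ be on the same side as $a$. If $\theta_a\ge\theta_{a_0}$, then $f_a\ge f_{a_0}$ on $x\ge c$. If $\theta_a\le\theta_{a_0}$, then $f_a\ge f_{a_0}$ on $x\le c$.*

*Proof.* The hypotheses give $f_a(c)\ge f_{a_0}(c)>0$. Lemma A.1 extends this inequality along the stated half-line as long as $f_{a_0}>0$. Where $f_{a_0}=0$ it is trivial. ∎

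### A.2 Proof of Proposition 3.1

By Section A.1, the equation $C_{k,k+1}=1$ defines a decreasing bijection from $z=w_{k+1}\in(1/D_{k+1}(\theta_k),\infty)$ to $w_k\in(1/D_k(\theta_{k+1}),\infty)$. For such weights, $zD_{k+1}(\theta_i)>1$ and $w_kD_k(\theta_j)>1$ for all $i$ and $j$. Each remaining equation in (2) therefore has a unique solution.

Implicit differentiation using (7) gives, with $c=x_{k,k+1}$,
$$w_i'(z)=-\frac{D_{k+1}(x_{i,k+1})}{D_i(x_{i,k+1})},\qquad w_j'(z)=\frac{D_{k+1}(c)}{D_k(c)}\,\frac{D_k(x_{k,j})}{D_j(x_{k,j})}.$$
So the critical points of the total are the solutions of (3). The total tends to infinity at both ends of the interval, and hence attains its minimum.

Now apply Lemma A.2 to the pair $(k,k+1)$. For $x\ge c$ we have $f_i+f_j\ge f_k+f_j\ge1$. For $x\le c$ we have $f_i+f_j\ge f_i+f_{k+1}\ge1$. Thus $\Gamma(w)=1$. ∎

The same inequalities give $f_i+f_{k+1}>1$ on $x>c$ and $f_k+f_j>1$ on $x<c$. For later use, we record the consequence
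$$\theta_{k+1}<x_{i,k+1}\le c\le x_{k,j}<\theta_k.\tag{8}$$

### A.3 Proof of Theorem 3.2

Put $u_a=2\sigma_a^2/w_a$. Then
$$C_{i,j}(w)=\frac{(\theta_i-\theta_j)^2}{u_i+u_j}.\tag{9}$$
Rescale the means so that $\Delta=1$. Let $s_i=\theta_i-\theta_k$ and $s_j=\theta_{k+1}-\theta_j$. The boundary-balanced vectors are given by
$$u_i(v)=s_i^2+2s_i+(1-v),\qquad u_j(v)=s_j^2+2s_j+v,\qquad 0<v<1,$$
which proves (4). The vector $u^*$ corresponding to $w^*$ satisfies $u_i^*+u_j^*\le(1+s_i+s_j)^2$.

**Properties of $\rho$.** The fraction in (5) is a weighted average of $1-2s^2\le1$ and $(1+2s)^2/(1+4s+2s^2)\ge1$, with weights $1/(1-2s^2)$ and $m/(1+2s)^2$. It equals $1$ at $s=0$ and tends to $0$ as $s\to1/\sqrt2$, so the maximum exists and is at least $1$. The average is nondecreasing in $m$. Its second term increases to $(1+\sqrt2)/2$ as $s\to1/\sqrt2$, which gives the limit and the strict upper bound. For $s>0$, the fraction exceeds $1$ exactly when
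$$m(1-2s^2)>(1+4s+2s^2)(1+2s)^2 .$$
This holds for some $s$ if and only if $m>1$.

**The upper bound.** Write $\rho=\rho(m)$. We must find $v$ such that
$$E(v):=\sum_a\sigma_a^2\Big(\frac1{u_a(v)}-\frac\rho{u_a^*}\Big)\le0 .$$
Let $v_0=u^*_{k+1}$ and $v_1=1-u_k^*$, so that $0<v_0\le v_1<1$. Feasibility gives $u_i(v_0)\ge u_i^*$ for all $i\in\mathcal I$ and $u_j(v_1)\ge u_j^*$ for all $j\in\mathcal J$. If $k=1$ we take $v_1$, and if $k=K-1$ we take $v_0$. Assume from now on that $2\le k\le K-2$.

*Step 1: choice of $v$.* Let $n_I=\sum_{i<k}\sigma_i^2$ and $n_J=\sum_{j>k+1}\sigma_j^2$, and define
$$M_I(v)=\max_{i<k}\Big(\frac1{u_i(v)}-\frac\rho{u_i^*}\Big)_+,\qquad M_J(v)=\max_{j>k+1}\Big(\frac1{u_j(v)}-\frac\rho{u_j^*}\Big)_+.$$
These functions are continuous, and $M_I(v_0)=M_J(v_1)=0$. Choose $v\in[v_0,v_1]$ with $n_IM_I=n_JM_J$, and put $M=\sqrt{M_IM_J}$. Then
$$E(v)\le2\sigma_k\sigma_{k+1}\,mM-G,\qquad G=\sigma_{k+1}^2\Big(\frac\rho{u^*_{k+1}}-\frac1v\Big)+\sigma_k^2\Big(\frac\rho{u_k^*}-\frac1{1-v}\Big)\ge0.\tag{10}$$
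If $M=0$ we are done. Otherwise both maxima are positive, and we let $i$ and $j$ attain them.

*Step 2: constraints on four arms.* Put $\epsilon_i=u_i^*-u_i(v)$ and $\epsilon_j=u_j^*-u_j(v)$. Let $h(x)=\rho/(1-x)-1$ on $[0,1)$. The definitions of $M_I$ and $M_J$ give
$$\epsilon_i=u_i(v)\,h\big(M_Iu_i(v)\big)>0,\qquad \epsilon_j=u_j(v)\,h\big(M_Ju_j(v)\big)>0.\tag{11}$$
Feasibility of $u^*$ for the pairs $(i,j)$, $(i,k+1)$ and $(k,j)$ reads
$$\epsilon_i+\epsilon_j\le2s_is_j,\qquad 0<u^*_{k+1}\le v-\epsilon_i,\qquad 0<u_k^*\le1-v-\epsilon_j.\tag{12}$$

*Step 3: symmetrization by geometric means.* Since $\rho\ge1$, the power series of $h$ has nonnegative coefficients. The Cauchy–Schwarz inequality therefore gives
$$\sqrt{h(x)h(y)}\ge h(\sqrt{xy}).\tag{13}$$
Put $\tau=\sqrt{v(1-v)}\le\frac12$, $\epsilon=\sqrt{\epsilon_i\epsilon_j}$ and $s=\sqrt{\epsilon/(2\tau)}$. By (12), $\epsilon<\tau$, so $s<1/\sqrt2$. Using (12), the AM–GM inequality and (13),
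$$G\ge\sigma_{k+1}^2\frac{h(\epsilon_i/v)}v+\sigma_k^2\frac{h(\epsilon_j/(1-v))}{1-v}\ge\frac{2\sigma_k\sigma_{k+1}}\tau\Big(\frac\rho{1-2s^2}-1\Big).\tag{14}$$

Next let $W=\sqrt{u_i(v)u_j(v)}$. By Cauchy–Schwarz, together with $s_is_j\ge\epsilon$ and $2\tau\le1$,
$$W\ge s_is_j+2\sqrt{s_is_j}+\tau\ge\epsilon+2\sqrt{2\tau\epsilon}+\tau=\tau(1+4s+2s^2)=:W_0 .$$
By (11), (13) and monotonicity of $h$, we have $\epsilon\ge Wh(MW)\ge W_0h(MW_0)$. Since $W_0+\epsilon=\tau(1+2s)^2$, this rearranges to
$$M\le\frac1\tau\Big(\frac1{1+4s+2s^2}-\frac\rho{(1+2s)^2}\Big).\tag{15}$$
Substituting (14) and (15) into (10) gives
$$E(v)\le\frac{2\sigma_k\sigma_{k+1}}\tau\Big[1+\frac m{1+4s+2s^2}-\rho\Big(\frac1{1-2s^2}+\frac m{(1+2s)^2}\Big)\Big].$$
The bracket is nonpositive by (5).

**Attainment.** The case $K=2$ is trivial. Otherwise let $s$ attain (5). Give the boundary arms the means $\pm\frac12$ and all other arms the means $\pm(\frac12+s)$. By symmetry and convexity, the minimum in (4) is at $v=\frac12$, so
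$$T^{\rm b}=8\sigma_k^2\Big(1+\frac m{1+4s+2s^2}\Big).$$
Now take $u_a=\frac12-s^2$ for the boundary arms and $u_a=\frac12(1+2s)^2$ for the others. These two values sum to $(1+s)^2$, and every $C_{i,j}$ in (9) is at least $1$. Hence
$$T^*\le8\sigma_k^2\Big(\frac1{1-2s^2}+\frac m{(1+2s)^2}\Big),$$
and $T^{\rm b}/T^*\ge\rho(m)$. ∎

### A.4 Proof of Theorem 3.4

**Lemma A.3.** *There are constants $b_a\ge0$, with $b_k=b_{k+1}=0$, such that every boundary-balanced $w$ satisfies the following.*

*(a) $w_ab_a\le1$ for every arm $a$.*

*(b) If $w_a\ge w_a^*$, then $(1-w_a^*b_a)\,w_{a'}\le w^*_{a'}$ for every arm $a'$ on the opposite side.*

*Proof.* By symmetry, let $a=j$ be a bottom arm. Choose $\lambda\in(0,1]$ with $\nu_{k+1}=\lambda\nu_j+(1-\lambda)\nu_k$. By (6) and convexity of $\Phi$, there is a constant $b_j\ge0$ such that
$$D_j=b_j+\frac1\lambda D_{k+1}-\frac{1-\lambda}\lambda D_k.\tag{16}$$
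Let $y=x_{k,j}$. By (8), $y>\theta_{k+1}$, so (7) gives $w_k>w_j(1-\lambda)/\lambda$. Then (16) yields $1=w_kD_k(y)+w_jD_j(y)\ge w_jb_j$, which is (a).

For (b), put $g=w_{k+1}D_{k+1}$. We have $w_jD_j(y)=1-w_kD_k(y)\le\min\{1,g(y)\}$. Together with (a), this gives, at $x=y$,
$$w_j\big(D_j(x)-b_j\big)\le(1-w_jb_j)\,g(x).$$
By (16), $(D_j-b_j)/D_{k+1}$ is nondecreasing on $(\theta_{k+1},\theta_k)$. The inequality therefore holds for all $x\in(\theta_{k+1},y]$. Multiply it by $w_j^*/w_j\le1$ and write $\beta=w_j^*b_j$ to obtain
$$w_j^*D_j(x)\le\beta+(1-\beta)g(x).$$
By (8) we may take $x=x_{i,k+1}$ for any top arm $i$. Feasibility of $w^*$ then gives
$$w_i^*D_i(x)\ge1-w_j^*D_j(x)\ge(1-\beta)(1-g(x))=(1-\beta)w_iD_i(x).\qquad∎$$

**The guarantee.** Define the excess $e_a(w)=w_a/w_a^*-1$, and let $\kappa_a=\big(1/(w_a^*b_a)-1\big)_+\in[0,\infty]$. By (a), $e_a(w)\le\kappa_a$ for every boundary-balanced $w$.

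Fix $r>0$, and consider the maximum of $e_j(w(z))$ over the bottom arms with $\kappa_j\ge1/r$. This set contains $k+1$, so the maximum is nonnegative when $z=w^*_{k+1}$. It is nonpositive when $w_k(z)=w_k^*$, because then $w_j(z)\le w_j^*$ for all $j$. By continuity it vanishes at some boundary-balanced vector $w$.

An arm $j$ attaining this maximum has $w_j=w_j^*$ and $w_j^*b_j\le r/(1+r)$. By (b), $e_i(w)\le r$ for all top arms. Thus
$$e_i(w)\le\min\{\kappa_i,r\},\qquad e_j(w)\le\kappa_j\mathbf 1\{\kappa_j<1/r\},$$
where the last expression is $0$ if $\kappa_j=\infty$. Exchanging the two sides gives a second boundary-balanced vector with the mirrored bounds. Both vectors have total at least $T^{\rm b}$, so for every $r>0$,
$$2(T^{\rm b}-T^*)\le\sum_aw_a^*\Big[\min\{\kappa_a,r\}+\kappa_a\mathbf 1\{\kappa_a<1/r\}\Big].$$

Average over $r$ uniform on $[r_0,2r_0]$, where $r_0=\sqrt{2/3}$. If $\kappa_a\ge1/r_0$, the bracket has mean at most $\frac32r_0=1/r_0$. If $0<\kappa_a<1/r_0$, its mean is at most
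$$\kappa_a+\kappa_a\frac{1/\kappa_a-r_0}{r_0}=\frac1{r_0}.$$
If $\kappa_a=0$, the bracket vanishes. Hence $T^{\rm b}\le(1+1/(2r_0))T^*=(1+\sqrt{3/8})\,T^*$.

**The examples.** Consider a family with a symmetric base measure. Take boundary means $\pm\theta_k$, and $n$ further arms at each of $\pm\theta_1$, where $\theta_1>\theta_k>0$.

Give each non-boundary arm any weight above $\max\{1/(2D_1(0)),\,1/D_1(\theta_{k+1})\}$. This is feasible in (1) once the two boundary weights are large enough, and those weights need not depend on $n$.

Now let $w$ be boundary-balanced. By symmetry, assume $w_{k+1}\le w_k$. Then $1=C_{k,k+1}(w)\ge2w_{k+1}D_{k+1}(0)$. Consequently, for any mean $x$,
$$w_1\ge\frac1{D_1(x)}\Big(1-\frac{D_{k+1}(x)}{2D_{k+1}(0)}\Big),\qquad w_K\ge\frac1{D_K(\theta_k)}=\frac1{D_1(\theta_{k+1})}.$$
It follows that
$$\liminf_{n\to\infty}\frac{T^{\rm b}}{T^*}\ge\frac{\dfrac1{D_1(x)}\Big(1-\dfrac{D_{k+1}(x)}{2D_{k+1}(0)}\Big)+\dfrac1{D_1(\theta_{k+1})}}{\max\{1/D_1(0),\ 2/D_1(\theta_{k+1})\}}.\tag{17}$$

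Let the base measure give mass $1$ to each of $\pm1$ and mass $e^{-(L-1)R}$ to each of $\pm L$. Here $L\ge2$ is fixed and $R\to\infty$. Write $Q_\eta$ for the law with natural parameter $\eta$. Up to masses exponentially small in $R$, the law $Q_0$ is uniform on $\{\pm1\}$, $Q_R$ is uniform on $\{1,L\}$, and $Q_{yR}$ is concentrated at $1$ for fixed $y\in(0,1)$.

*The case $D_a(x)=d(\theta_a,x)$.* Take $L=2$, $\eta(\theta_1)=R$, $\eta(\theta_k)=R/5$ and $\eta(x)=-\sqrt R$. For $0\le y\le1/5$, the values of $-\log Q_{-yR}$ at $1$ and $2$ are $2yR$ and $(1+3y)R$, up to $O(1)$. Hence
$$D_1(0)\sim D_1(x)\sim R/2,\qquad D_1(\theta_{k+1})\sim R .$$
Also $D_{k+1}(0)\to\log2$ and $D_{k+1}(x)\to0$. The right side of (17) tends to $3/2$.

*The case $D_a(x)=d(x,\theta_a)$.* Take $\eta(\theta_1)=3R$, $\eta(\theta_k)=R$ and $\eta(x)=-R/2$. The values of $-\log Q_{3R}$ at $1$, $-1$ and $-L$ are $(2L-2)R$, $(2L+4)R$ and $6LR$, up to $O(1)$. Hence
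$$D_1(0)\sim(2L+1)R,\qquad D_1(x)\sim(2L+4)R,\qquad D_1(\theta_{k+1})\sim(4L+2)R.$$
Also $D_{k+1}(0)\sim R$ and $D_{k+1}(x)=O(1)$. The right side of (17) tends to $\frac{2L+1}{2L+4}+\frac12$, which approaches $3/2$ as $L\to\infty$. ∎

### A.5 Proof of Theorem 3.5

**Part (i).** Call $(i,j)$ *binding* if $C_{i,j}(w^*)=1$, and write $f_a^*$ for the functions associated with $w^*$. Every arm belongs to a binding pair, since otherwise its weight could be lowered.

*Step 1: binding pairs are ordered.* Let two binding pairs have contact points $c\le c'$. Let $a$ and $a'$ be their respective members on one side. We claim that $\theta_a\ge\theta_{a'}$.

Feasibility gives $f^*_{a'}(c)\ge f_a^*(c)>0$ and $f_a^*(c')\ge f^*_{a'}(c')>0$. Suppose $\theta_{a'}>\theta_a$. Lemma A.1 then forces $c=c'$ and $f_a^*(c)=f^*_{a'}(c)$. If $b$ is the partner of $a$, both $f_a^*+f_b^*$ and $f^*_{a'}+f_b^*$ are minimized at $c$. So $f_a^*$ and $f^*_{a'}$ also have equal derivatives at $c$, which contradicts Lemma A.1.

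*Step 2: selection.* Label a binding pair $(i,j)$ with contact point $c$ by $f_j^*(c)\in(0,1)$. This label equals $\min_{j'\in\mathcal J}f^*_{j'}(c)$, so it is a monotone function of $c$.

For the Gaussian bound we use a different label. Translate the means so that $\theta_{k+1}<0<\theta_k$, and take the angle $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=\theta_i/(\theta_i-\theta_j)$. By Step 1, this too is a monotone function of $c$.

Split the range of the label into $q$ equal intervals, and group the binding pairs accordingly. From each nonempty group, select one pair with the smallest contact point and one with the largest. Let $P$ consist of the arms in the selected pairs, so that $|P|\le4q$.

Keep $w=w^*$ on $P$. Lower every other weight until the smallest comparison of that arm with $P$ equals $1$. The resulting $w$ is $P$-balanced and has total at most $T^*$, so $\operatorname{eff}(w)\ge\Gamma(w)$.

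*Step 3: locating a violated comparison.* Suppose $C_{i,j}(w)<1$, with contact point $x$. For each selected pair $(i_0,j_0)$ we have $C_{i_0,j}(w)\ge1$ and $C_{i,j_0}(w)\ge1$. Therefore
$$f_i(x)<f_{i_0}(x),\qquad f_j(x)<f_{j_0}(x).\tag{18}$$
Take a group in which $i$ appears. Let its selected pairs be $(i^-,j^-)$ and $(i^+,j^+)$, with contact points $c^-\le c^+$. Step 1 gives $\theta_{i^+}\le\theta_i\le\theta_{i^-}$. Lemma A.2 and (18), applied to $i$, force $c^-<x<c^+$. Applied to $j$, they then force $\theta_{j^+}<\theta_j<\theta_{j^-}$.

For the first labeling, monotonicity of $f_i$ and $f_j$ now gives
$$C_{i,j}(w)\ge f_i(c^+)+f_j(c^-)\ge1-f^*_{j^+}(c^+)+f^*_{j^-}(c^-)\ge1-1/q.$$

*Step 4: the Gaussian estimate.* In this step, write $(a,b)=(\theta_{i^+},\theta_{j^+})$ and $(a',b')=(\theta_{i^-},\theta_{j^-})$, and put $S=(a'-a)(b'-b)$. Choose $\lambda,\mu\in[0,1]$ with $\theta_i=a+\lambda(a'-a)$ and $\theta_j=b'-\mu(b'-b)$. By (9),
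$$u_i+u_j\le(\theta_i-b)^2+(a-\theta_j)^2-(a-b)^2=(\theta_i-\theta_j)^2+2S\lambda(1-\mu).$$
The other selected pair gives the same bound with $(1-\lambda)\mu$ in place of $\lambda(1-\mu)$. Let $\zeta=\min\{\lambda,\mu\}$. The smaller of these two products is at most $\zeta(1-\zeta)$, whereas
$$(\theta_i-\theta_j)^2\ge\big((1-\zeta)(a-b')+\zeta(a'-b)\big)^2\ge4\zeta(1-\zeta)(a-b')(a'-b).$$
With $r=a-b$ and $r'=a'-b'$, we have $(a-b')(a'-b)=rr'-S$. Hence
$$\frac1{C_{i,j}(w)}\le1+\frac S{2(rr'-S)}.$$
Let $\varphi$ and $\varphi'$ be the labels of the two pairs. Expanding the product and applying AM–GM to its two negative terms gives
$$S=(r'\sin^2\varphi'-r\sin^2\varphi)(r\cos^2\varphi-r'\cos^2\varphi')\le rr'\sin^2(\varphi'-\varphi).$$
Since $|\varphi'-\varphi|\le\pi/(2q)$, we obtain $1/C_{i,j}(w)\le1+\frac12\tan^2\frac\pi{2q}$.

**Part (ii).** Let $\sigma^2=\frac12$, $n=6p$, $\epsilon=1/(4n)$, $M=16n^2$ and $\alpha_l=\frac14+2l\epsilon$. For $l=1,\dots,n$, take $M\alpha_l^2$ top arms with mean $1+l\epsilon$ and $M(1-\alpha_l)^2$ bottom arms with mean $l\epsilon$. These multiplicities are integers.

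Assign $u=\alpha_l$ to the top arms of level $l$ and $u=1-\alpha_l$ to the bottom arms of level $l$. This is feasible because $1+2(l-l')\epsilon\le(1+(l-l')\epsilon)^2$. So $T^*\le Mn$.

Now let $w$ be $P$-balanced with $|P|\le p$. By (9), $u_a$ is the minimum of $(\theta_a-\theta_b)^2-u_b$ over the arms $b\in P$ on the opposite side. In particular, $u_a$ depends only on the side and level of $a$. All gaps between a top and a bottom arm lie in $[\frac34,\frac54]$, so $g:=\Gamma(w)\ge9/50>1/6$.

Let $y_l$ be the sum of the top and bottom values of $u$ at level $l$, so that $gy_l\le1$. As a function of real $l$, the quantity $y_l-2\epsilon^2l^2$ is piecewise affine with fewer than $p$ breakpoints. Split the levels into $2p$ consecutive triples. At least $p$ of these span no breakpoint. At the middle level of such a triple,
$$y_l=\tfrac12(y_{l-1}+y_{l+1})-2\epsilon^2,\qquad\text{so}\qquad 1-gy_l\ge2g\epsilon^2 .$$
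By Cauchy–Schwarz and the inequality $1/x\ge2-x$,
$$\frac1g\sum_aw_a\ge M\sum_l\frac1{gy_l}\ge Mn+M\sum_l(1-gy_l)\ge Mn\Big(1+\frac{\epsilon^2}{18}\Big).$$
Since $\epsilon=1/(24p)$, the claim holds with $c_0=1/10368$. ∎

### A.6 Proof of Theorem 4.1

We follow [5] and, as in [3], use concavity so that the target need not be unique. The C-Tracking lemma [5, Lemma 7], whose proof applies to any sequence of probability vectors, gives
$$N_{t,a}\ge\sqrt{t+K^2}-2K,\qquad \Big|N_{t,a}-\sum_{s<t}\psi_{s,a}\Big|\le K(1+\sqrt t).$$

Fix $0<\epsilon<\gamma\Gamma^*/4$. Choose a compact neighborhood $U$ of $\theta$ on which the top set is constant and $|\Gamma_\lambda(\psi)-\Gamma_\theta(\psi)|\le\epsilon$ for all $\lambda\in U$ and all probability vectors $\psi$. Let $L$ be the last time at which $\hat\theta_t\notin U$. The lower bound on the counts and Chernoff's inequality give $\mathbb P(\hat\theta_t\notin U)=O(e^{-c\sqrt t})$ for some $c>0$. Hence $\mathbb E L<\infty$.

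For $s>L$, Theorems 3.2 and 3.4 give $\Gamma_\theta(\psi_s)\ge\gamma\Gamma^*-2\epsilon$. The function $\Gamma_\theta$ is nonnegative, superadditive and Lipschitz, being a minimum of linear functions with bounded nonnegative coefficients. For $t>L$, therefore,
$$Z_t\ge\Gamma_\theta(N_t)-\epsilon t\ge(\gamma\Gamma^*-3\epsilon)t-\Gamma^*(L+1)-O(\sqrt t).$$
It follows that
$$\tau_\delta\le\frac{\log(1/\delta)}{\gamma\Gamma^*-4\epsilon}+O(L+1),$$
with a deterministic implied constant that does not depend on $\delta$. Taking expectations and letting $\delta\to0$, then $\epsilon\to0$, proves the first claim.

For Gaussian rewards with flat priors, a union bound shows that the posterior error probability is at most $k(K-k)e^{-Z_t}$ when $t>L$. The lower bound on $Z_t$ proves the second claim. ∎
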